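# Relative entropy estimation at the resolution limit: A fixed number of spectral lines in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the resolving power of the relative entropy rate (RER) spectral estimator of Ferrante, Masiero and Pavon. The data are $N$ samples of a known, fixed number of complex sinusoids in stationary Gaussian noise, with summable covariances and a spectrum within known bounds. We use a constant prior, a forward–backward sample covariance free of transients, and a tuned filter bank of bounded size.

Suppose that the Cramér–Rao standard deviation of each frequency is small compared with $1/N$ and with the distance to the nearest line. Then, with high probability, the estimate has exactly one sharp pole per line, located within a constant multiple of that deviation. Nothing else is assumed about frequencies, amplitudes or phases. A local lower bound shows that no estimator can dispense with this condition. Under an additional logarithmic condition, the bank can be tuned from the data. In white noise, one further least squares step attains the Cramér–Rao bound with asymptotic constant one.

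## I. Introduction

High resolution from short records has been the main attraction of maximum entropy spectral analysis since Burg [1]. Byrnes, Georgiou and Lindquist [2] made the resolution tunable. Their estimator, THREE, matches the state covariance of a filter bank whose poles lie near the band of interest. Ferrante, Masiero and Pavon [3] proposed the variant RER, which minimizes a relative entropy rate. It first replaces the sample covariance by the feasible covariance nearest to it in relative entropy [4].

In the experiments of [3], RER separates two lines less than $2\pi/N$ apart and avoids the artifacts of other methods. Karlsson and Georgiou [5] bound the uncertainty in a spectrum given its state covariance. Neither work determines which lines can be separated from one noisy record.

The usual benchmark declares lines resolvable when their spacing exceeds the Cramér–Rao standard deviations of their frequencies [6], [7], [8]; see also [9]. This criterion comes from linearizing a very ill-conditioned model, so it is not evident that any procedure attains it.

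This paper makes two contributions, both for a fixed number of lines in Gaussian noise. First, a suitably tuned RER estimator with constant prior attains the benchmark up to constants, for every configuration of lines. We describe its spectrum at all frequencies, up to a constant factor. Second, the benchmark is the true limit. When it fails, there is a statistically indistinguishable signal with substantially different frequencies. When it holds with a growing margin and the noise is white, one least squares step after RER is asymptotically efficient.

The closest earlier results concern other algorithms. For $s$ lines at spacing $\Delta\ll1/N$ and bounded noise, Batenkov, Goldman and Yomdin [10] found the minimax error for noise levels below order $(N\Delta)^{2s-1}$. Its dependence on $\Delta$ is attained by Prony's method at constant bandwidth [11] and by ESPRIT [12], [13]. For separated lines in random noise, ESPRIT has error $N^{-3/2}$ up to logarithms [14]. For two lines in bounded noise, He, Liu and Wang [15] showed that the relative phase changes the resolution exponent.

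Our bounds involve the Fisher information of the individual signal. For one channel, they give the exponent $2s-1$ at the worst phases and $\lceil3s/2\rceil-1$ at generic phases. We know of no earlier finite-record resolution theorem for a THREE-like estimator.

Section II collects background on the Cramér–Rao bound. Section III describes the estimator, and Section IV states the results. Section V analyzes the covariance approximation step, and Section VI locates the poles. Sections VII and VIII prove efficiency and the converse. Technical proofs are in the Appendix.

## II. Background on the Cramér–Rao bound for spectral lines

We observe
$$y_t=x_t+w_t,\qquad x_t=\sum_{j=1}^s a_j\zeta_j^t,\qquad 0\le t<N. \tag{1}$$
The *lines* $\zeta_j=e^{i\omega_j}$ are distinct points of the unit circle $\mathbb T$, and $a_j\in\mathbb C^m\setminus\{0\}$. The noise is zero-mean, stationary, circular Gaussian. Its unknown covariance lags $C_k$ and spectrum $\Phi_w$ satisfy
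$$\sum_k\|C_k\|\le L,\qquad \Phi_w\ge I/L. \tag{2}$$
The numbers $s$ and $L\ge1$ are known.

We write $|\cdot|$ for the Euclidean norm of a record and $\|f\|$ for the norm in $L^2(\mathbb T)$, with normalized measure. Operators and subspaces defined for scalar records are applied to each channel. Let $e_\lambda=(\lambda^t)_{0\le t<N}$ and $\mathcal E=\operatorname{span}\{e_{\zeta_j}\}$, and let $\Pi$ project onto $\mathcal E^\perp$. In unit white noise with unknown amplitudes, the Fisher information for the frequencies is [6]
$$F_{jk}=2\operatorname{Re}\langle\Pi d_j,\Pi d_k\rangle,\qquad d_j=(it\,a_j\zeta_j^t)_t .$$
It is positive definite for $N\ge2s$.

**Definition 2.1.** The *Cramér–Rao radius* $r_j$, the *spacing* $\Delta_j$ and the *resolution index* $\varepsilon$ are
$$r_j=\sqrt{(F^{-1})_{jj}},\qquad \Delta_j=\min\Big\{\frac1N,\ \min_{k\ne j}|\zeta_j-\zeta_k|\Big\},\qquad \varepsilon=\max_j\frac{r_j}{\Delta_j}.$$

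Under (2), the Cramér–Rao standard deviation is within a factor $\sqrt L$ of $r_j$.

The reversal $\check u_t=\bar u_{N-1-t}$ is an antilinear isometry that preserves $\mathcal E$. Form the $2m$-channel records $Y=(y,\check y)$, $X=(x,\check x)$ and $W=(w,\check w)$. Then $X=\sum_jA_je_{\zeta_j}$ with $A_j\in\mathbb C^{2m}$.

For a proper rational function $f=\sum_{t\ge0}f[t]z^{-t}$, let $T_f$ filter a record with zero initial state. Thus $T_fT_g=T_{fg}$. If the poles $p$ of $f$ are simple and different from the lines, partial fractions give
$$T_fX=X_f+\text{a combination of the }e_p,\qquad X_f:=\sum_jf(\zeta_j)A_je_{\zeta_j}. \tag{3}$$

**Lemma 2.1.** *Let $(u_j)$ and $(v_j)$ each be $s$ distinct points of the closed unit disc, with $|u_j-v_j|\le K/N$. Let $g=\prod_j(z-u_j)/(z-v_j)$. Then $T_g$ maps $\operatorname{span}\{e_{u_j}\}$ onto $\operatorname{span}\{e_{v_j}\}$, and $\|T_g\|,\|T_g^{-1}\|\le(1+K)^s$.*

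*Proof.* The first span consists of the truncated impulse responses of $z\beta(z)/\prod_j(z-u_j)$ with $\deg\beta<s$, and likewise for the second. Each factor of $g$ is $1+(v_j-u_j)/(z-v_j)$, and $\|T_{1/(z-v_j)}\|\le N$. The same applies to $1/g$. ∎

For $c\in\mathbb C^s$ put
$$q_c=\sum_j\frac{c_j}{z-\zeta_j},\qquad \mathcal F(c)=|\Pi T_{q_c}X|^2 .$$

**Lemma 2.2.** *If $c_j=i\zeta_jv_j$, then $T_{q_c}X=\sum_jv_j(d_j,\check d_j)$ modulo $\mathcal E$, and $\mathcal F(c)=v^*Fv$. In particular,*
$$r_j=\max_{c\ne0}|c_j|/\sqrt{\mathcal F(c)}. \tag{4}$$

*Proof.* The operator $T_{1/(z-\zeta_j)}$ sends $e_{\zeta_j}$ to $(t\zeta_j^{t-1})_t$ and every other $e_{\zeta_k}$ into $\mathcal E$. Modulo $\mathcal E$, $\check d_j$ is $it$ times the $j$th sinusoid of $\check x$. This proves the first claim. Hence $\mathcal F(c)=|\sum v_j\Pi d_j|^2+|\sum\bar v_j\Pi d_j|^2=v^*Fv$. ∎

## III. THREE-like estimation from a finite record

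Let $\Xi$ be a set of $4N$th roots of unity, and let $\kappa\ge1$. The bank is $G(z)=(zI-A)^{-1}B$, where $B$ is a column of ones and $A=\operatorname{diag}(0,p_1,\dots,p_n)$. Its nonzero poles are
$$(1-l\kappa/N)\,\xi,\qquad \xi\in\Xi,\quad l=1,\dots,s+1 .$$
We take $N$ large enough that $|p_k|\ge1/2$. Call $\Xi$ *admissible* if it has at most $21s$ points and every line is within $L/N$ of one of them.

The entries of $zG$ span $\mathcal K=\{\beta/\tau:\deg\beta\le n\}$, where $\tau=\prod_k(z-p_k)$. Let $\mathcal K_0$ be its strictly proper subspace. We regard a state covariance $\Sigma$ as the matrix of a Hermitian form $R(f,g)$ on $\mathcal K$, linear in $f$, and write $R(f)=R(f,f)$.

A form is *stationary* if $R(zf)=R(f)$ on $\mathcal K_0$. Equivalently, it is Toeplitz in the basis $z^k/\tau$. This is the feasibility condition of [3]. A nonnegative measure $\mu$ on $\mathbb T$ *matches* $R$ if $\int|f|^2d\mu=R(f)$ on $\mathcal K$.

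The procedure is that of [3, Sec. VII], with a specific covariance estimate.

1. With $\mathcal P=\operatorname{span}\{e_{p_k}\}$ the space of transients, compute
$$\hat R(f)=\frac1{2N}\operatorname{dist}(T_fY,\mathcal P)^2 .$$
2. Let $\tilde R$ minimize $\operatorname{tr}(\hat\Sigma^{-1}\Sigma)-\log\det\Sigma$ over positive definite stationary forms.
3. Let $\hat\Phi$ be the spectral density matching $\tilde R$ with least relative entropy rate from a constant prior.

If $\hat R>0$, the objective in step 2 is strictly convex with compact sublevel sets, so $\tilde R$ is well defined.

Since $1\in\mathcal K$, the constraints fix $\int\Phi$, and step 3 maximizes $\int\log\Phi$. Burg's theorem applied to $\Phi/|\tau|^2$ gives the solution [1], [16]:
$$\hat\Phi=\frac{\tilde R(\phi)}{|\phi|^2},\qquad \phi=\arg\min\{\tilde R(f):f\in\mathcal K,\ f(\infty)=1\}. \tag{5}$$
All zeros of $\phi$ lie in the open unit disc. We call them the *poles of the estimate*.

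The next lemma is the familiar rounding property of analytic centers.

**Lemma 3.1.** *For every stationary form $R'$,*
$$\operatorname{tr}(\tilde\Sigma^{-1}\Sigma')=\operatorname{tr}(\hat\Sigma^{-1}\Sigma'). \tag{6}$$
*Moreover, $\tilde R\le(n+1)\hat R$. If $R'$ is stationary and $0\le R'\le\hat R$, then $R'\le(n+1)\tilde R$.*

*Proof.* Equation (6) is the first-order condition. Taking $R'=\tilde R$ gives $\operatorname{tr}(\hat\Sigma^{-1}\tilde\Sigma)=n+1$. If $R'\le\hat R$, it gives $\operatorname{tr}(\tilde\Sigma^{-1}\Sigma')\le n+1$. ∎

If no admissible set is known, we threshold a diagonally loaded Capon spectrum [17]. For polynomials $\beta=\sum\beta_kz^k$ of degree below $\ell=\lfloor N/2\rfloor$, set
$$\|\beta\|_Y^2=\|\beta\|^2+\frac{1}{400\,mLN\log N}\sum_{t=0}^{N-\ell}\Big|\sum_k\beta_kY_{t+k}\Big|^2,$$
$$\Xi=\big\{\xi:\ \xi^{4N}=1,\ \ |\beta(\xi)|\le0.7\sqrt\ell\,\|\beta\|_Y\ \text{for all }\beta\big\}. \tag{7}$$

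## IV. The resolution of the RER estimator

**Theorem 4.1.** *Assume (1) and (2). There is $\kappa=\kappa(s,L)$ with the following property. For each $\alpha\in(0,1)$ there are positive constants $N_0,\varepsilon_0,c,C$, depending only on $s,m,L,\alpha$, for which the statement below holds. Let $N\ge N_0$ and $\varepsilon\le\varepsilon_0$, and suppose that either*

*(a) $\Xi$ is a nonrandom admissible set, or*

*(b) $\Xi$ is given by (7) and $N\sqrt{\log N}\,\max_jr_j\le\varepsilon_0$.*

*Then, with probability at least $1-\alpha$, we have $\hat R>0$ and:*

1. *The estimate has exactly $s$ poles in $|z|\ge1-c/N$. They can be numbered so that $|\hat z_j-\zeta_j|\le Cr_j$.*
2. *For all $z\in\mathbb T$,*
$$c\le\hat\Phi(z)\prod_{j=1}^s\Big(1+\frac1{N^2|z-\hat z_j|^2}\Big)^{-1}\le C. \tag{8}$$
3. *Let $I_j=\{z\in\mathbb T:|z-\zeta_j|\le\Delta_j/2\}$. Every measure $\mu$ matching $\tilde R$ satisfies $\mu(I_j)>0$ and*
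$$\int_{I_j}|z-\zeta_j|^2d\mu\le Cr_j^2\,\mu(I_j).$$

By (8), $\hat\Phi(\zeta_j)$ exceeds the values at the ends of $I_j$ by at least a constant times $\varepsilon^{-2}$. Apart from the $s$ resonances, $\hat\Phi$ varies only by a bounded factor. Part 3 applies to every prior and every divergence in step 3.

To refine the frequencies, retune the bank to the poles $0,\hat z_1,\dots,\hat z_s$ and repeat step 1. Minimize the new form $\hat R(g)$ subject to $g(\infty)=1$, and let $\hat\omega_j$ be the arguments of the zeros of $g$. This is one Steiglitz–McBride step [18], [19].

**Theorem 4.2.** *The constants in Theorem 4.1 can be chosen so that, under its hypotheses and with probability at least $1-\alpha$, a suitable numbering gives*
$$|\hat\omega_j-\omega_j-v_j|\le C\varepsilon r_j\quad(1\le j\le s),\qquad v=F^{-1}\big(2\operatorname{Re}\langle w,\Pi d_k\rangle\big)_k .$$
*In unit white noise, $v$ has exactly the law $\mathcal N(0,F^{-1})$.*

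Consider any sequence of signals in unit white noise with $s,m,L$ fixed, $N\to\infty$ and $\varepsilon\to0$. In case (b), assume also that $N\sqrt{\log N}\max_jr_j\to0$. Then $(\hat\omega_j-\omega_j)/r_j$ converges in law to $\mathcal N(0,1)$.

**Theorem 4.3.** *There are $c,C>0$, depending only on $s$ and $L$, with the following property. Let $N\ge2s$. For each signal (1), each $j$ and each $0<\theta\le c/\varepsilon$, there is a signal $x'$ with $s$ lines such that*
$$|\omega_j'-\omega_j|\ge\theta r_j/2,\qquad |\omega'_k-\omega_k|\le2\theta r_k,\qquad cr_k\le r'_k\le Cr_k\quad\text{for all }k.$$
*Under (2), the relative entropy between the two laws of the data is at most $C\theta^2$.*

Take $\theta$ to be a small multiple of $\min(1,1/\varepsilon)$. By Pinsker's inequality, under one of the two signals, any estimator errs in the $j$th frequency by at least $\theta r_j/4$ with probability at least $1/3$. For $\varepsilon\le1$ this error is of order $r_j$. For $\varepsilon\ge1$ and $j$ attaining the maximum in $\varepsilon$, it is of order $\Delta_j$.

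**Corollary 4.1.** *Let $s\ge2$ and*
$$x_t=\sum_jb_je^{i\omega_j(t-(N-1)/2)},\qquad \omega_j=\omega_0+\Delta u_j,$$
*with fixed distinct reals $u_j$ and fixed nonzero $b_j\in\mathbb C^m$. Let $\rho$ be the least integer for which the $s$ vectors $(u_j^lb_j,\,u_j^l\bar b_j)_{0\le l<\rho}$ are linearly independent. As $N\to\infty$ and $N\Delta\to0$, the index $\varepsilon$ is of exact order $(\Delta_*/\Delta)^{s+\rho-1}$, where*
$$\Delta_*=N^{-1-\frac1{2(s+\rho-1)}}.$$
*If $\Delta/\Delta_*\to\infty$, Theorems 4.1 and 4.2 apply for large $N$ with the tuning (7). For generic amplitudes $\rho=\lceil s/(2m)\rceil$. For $m=1$ and real $b_j$, $\rho=s$.*

Thus, for two lines in one channel, the resolution limit is $N^{-5/4}$ at generic phases and $N^{-7/6}$ when the lines are in phase at mid-record.

**Remark 4.1.** The constants grow quickly with $s$ and have not been optimized. For $m>1$, $\hat\Phi$ is a scalar spectrum formed from all channels. We do not claim that its peaks recover the amplitudes.

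## V. The covariance approximation problem

From now on, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $s,m,L,\alpha$. We assume $N$ large and $\varepsilon$ small in terms of these parameters. In this section $\Xi$ is nonrandom and admissible.

Each point of $\Xi$ carries $s+1$ poles. We can therefore number the poles so that each line $j$ has a pole $p_j$ and a *companion* pole $p_{k(j)}$, with $k(j)>s$, both within $O(1/N)$ of $\zeta_j$. Define the notch filter
$$h=\prod_{j=1}^s\frac{z-\zeta_j}{z-p_j}.$$
Its factors are bounded on $\mathbb T$, and telescoping gives $\|h-1\|\lesssim N^{-1/2}$. The next two lemmas fix $\kappa$ and are proved in the Appendix.

**Lemma 5.1.** *Let $\kappa$ be large enough. For $v\in\mathcal E$, extended to $t=N$,*
$$\max_{0\le t\le N}|v_t|^2\lesssim\frac1N\sum_{0\le t\le N/2}|v_t|^2,\qquad \operatorname{dist}(v,\mathcal P)\ge|v|/2 .$$
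*The residues of $f\in\mathcal K$ are $O(N^{-1/2}\|f\|)$. The coefficients of $e=\sum c_ke_{p_k}$ are $O(N^{-1/2}|e|)$.*

**Lemma 5.2.** *Let $\kappa$ be large enough in terms of $s$ and $L$. With probability at least $1-\alpha$,*
$$\hat R(f)\asymp|X_f|^2/N+\|f\|^2\qquad(f\in\mathcal K), \tag{9}$$
$$|\hat R(f,h)|^2\lesssim\hat R(f)/N,\qquad|\hat R(zf)-\hat R(f)|\lesssim\hat R(f)/N\qquad(f\in\mathcal K_0). \tag{10}$$

We work on this event. Lemma 2.1 applied to $h$, together with (3) and Lemma 5.1, gives the deterministic relation
$$\mathcal F(c)\asymp\operatorname{dist}\big(T_{hq_c}X,\operatorname{span}\{e_{p_j}\}_{j\le s}\big)^2\asymp\Big|\sum_jc_jh'(\zeta_j)A_je_{\zeta_j}\Big|^2 . \tag{11}$$

Put $\lambda_j=\zeta_j$ for $j\le s$. For $k>s$ put $\lambda_k=p_k$ and $r_k=1/N$. Define a basis of $\mathcal K$ and weights by
$$f_0=h,\quad D_0=1,\qquad f_k=\frac h{z-\lambda_k},\quad D_k=\frac1{Nr_k^2}\quad(1\le k\le n).$$
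For $k\ge1$ we have $D_k\ge N$ and $\|f_k\|^2\lesssim N$. From now on, the matrix of a form $R$ is $\Sigma_{kl}=R(f_k,f_l)/\sqrt{D_kD_l}$.

Close lines are almost coherent over the record, so $\hat\Sigma$ can be very ill conditioned. Step 2 removes this ill conditioning.

**Lemma 5.3.** *We have $\hat\Sigma\gtrsim I$ and $\tilde\Sigma\asymp I$. Part 3 of Theorem 4.1 holds.*

*Proof.* Write $f=\sum_kc_kf_k$. For $j\le s$ we have $c_j=f(\zeta_j)/h'(\zeta_j)$. The form
$$R_0(f)=\|f\|^2+\sum_{j\le s}D_j|c_j|^2$$
is therefore stationary. By (4), (9) and (11), $\hat R\gtrsim R_0$. Lemma 3.1 then gives $\tilde R\gtrsim R_0$.

We have $|c_0|=|f(\infty)|\le\|f\|$. For $k>s$, the residue of $f$ at $p_k$ is $c_kh(p_k)$, and $|h(p_k)|\gtrsim1$. Hence $N|c_k|^2\lesssim\|f\|^2$ by Lemma 5.1. Thus $R_0(f)\gtrsim\sum_kD_k|c_k|^2$, which proves both lower bounds.

For the upper bound it suffices to treat the diagonal. If $k=0$ or $k>s$, then $X_{f_k}=0$, so $\tilde R(f_k)\lesssim\hat R(f_k)\lesssim D_k$.

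Now fix $j\le s$, and let $\mu$ match $\tilde R$. The bound for the companion $k(j)$ implies
$$\int\frac{|h|^2\,d\mu}{|z-\zeta_j|^2+N^{-2}}\lesssim N. \tag{12}$$
Consequently, for $0<t\le1/N$,
$$\int_{|z-\zeta_j|\ge t}|f_j|^2d\mu\lesssim\frac1{Nt^2}=D_j\frac{r_j^2}{t^2}. \tag{13}$$

By (4), there is $c\in\mathbb C^s$ with $c_j=1$ and $\mathcal F(c)=r_j^{-2}$, and then $|c_l|\le r_l/r_j$. For $|z-\zeta_j|\le r_j$,
$$hq_c=f_j\Big(1+\sum_{l\ne j}c_l\frac{z-\zeta_j}{z-\zeta_l}\Big)=f_j\,(1+O(\varepsilon)).$$
By Lemma 3.1, (9) and (11),
$$\tilde R(hq_c)\lesssim D_j+N\sum_{l\le s}r_l^2/r_j^2\lesssim D_j .$$
Together with (13) at $t=r_j$, this gives $\tilde R(f_j)\lesssim D_j$.

Finally, the lower bound on $\tilde\Sigma$ and (13) at $t=\Delta_j/2$ give $\int_{I_j}|f_j|^2d\mu\gtrsim D_j$. By (12),
$$\int_{I_j}|z-\zeta_j|^2|f_j|^2d\mu\lesssim1/N=r_j^2D_j .$$
Since $|f_j|\asymp|f_j(\zeta_j)|$ on $I_j$, part 3 follows. ∎

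To locate the poles we need the finer estimate $|\tilde\Sigma_{k0}|\lesssim N^{-1/2}$. We first show that the entries of $\hat\Sigma^{-1}$ decay. For $k,l\ge1$ put
$$u_{kl}=\frac1{1+N|1-\lambda_k\bar\lambda_l|},\qquad u_{k0}=u_{0k}=N^{-1/2}.$$

**Lemma 5.4.** *For $k\ne l$, $|(\hat\Sigma^{-1})_{kl}|\lesssim u_{kl}$.*

*Proof.* Let $S$ be the block of $\hat\Sigma$ with indices $1,\dots,n$, and let $\beta=(\hat\Sigma_{k0})_{k\ge1}$. Put $H=S-\beta\beta^*/\hat\Sigma_{00}$. By (10), $\beta\beta^*\lesssim S/N$. Hence $H$ lies between $(1\pm C/N)S$, and $\|H^{-1}\|\lesssim1$. It follows that $|H^{-1}\beta|\lesssim N^{-1/2}$, which settles the entries $(k,0)$.

Let $f=\sum_{k\ge1}c_kf_k$. Since $zf_k=\lambda_kf_k+h$,
$$f^\sharp:=\sum_k\lambda_kc_kf_k=zf-(zf)(\infty)\,h .$$
The number $(zf)(\infty)$ is the sum of the residues of $f$, so it is $O\big(\sqrt{\hat R(f)/N}\big)$. Expanding $\hat R(zf)$ and using (10) gives $\hat R(f^\sharp)=(1+O(1/N))\hat R(f)$.

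Thus, with $\Lambda=\operatorname{diag}(\lambda_k)$, the matrix $\Lambda H\Lambda^*$ lies between $(1\pm C/N)H$. Inversion gives $\|H^{-1}-\Lambda^*H^{-1}\Lambda\|\lesssim1/N$, so
$$|1-\bar\lambda_k\lambda_l|\,|(H^{-1})_{kl}|\lesssim1/N .$$
Since $H^{-1}$ is the remaining block of $\hat\Sigma^{-1}$, the lemma follows. ∎

**Proposition 5.1.** *For every $k\ge1$, $|\tilde\Sigma_{k0}|\lesssim N^{-1/2}$.*

*Proof.* By the identity $zf_k=\lambda_kf_k+h$, a form $R$ is stationary if and only if it has the Pick structure
$$(1-\lambda_k\bar\lambda_l)R(f_k,f_l)=\Theta_k+\bar\Theta_l\quad(k,l\ge1),\qquad\Theta_k=\lambda_kR(f_k,h)+\tfrac12R(h). \tag{14}$$
Take $R=\tilde R$. Put $\gamma_k=\operatorname{Im}\Theta_k$ for $k>s$, $\gamma_j=\gamma_{k(j)}$ for $1\le j\le s$, and $\gamma_0=0$.

For $k>s$, the diagonal case of (14) and Lemma 5.3 give $\operatorname{Re}\Theta_k=O(1)$. The pair $(j,k(j))$ gives $|\Theta_j+\bar\Theta_{k(j)}|\lesssim\sqrt{D_j/N}$. Hence
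$$|\Theta_k-i\gamma_k|\lesssim\sqrt{D_k/N}\qquad(k\ge1). \tag{15}$$
It therefore suffices to prove that $\gamma_k=O(1)$.

Let $M\ge3$ be a large constant. The implied constants below do not depend on it. By pigeonholing, there is $\sigma=M^a$, with $0\le a\le(n+1)^2$, such that no difference $|\gamma_k-\gamma_l|$ lies in $(\sigma,M\sigma]$. Then $|\gamma_k-\gamma_l|\le\sigma$ is an equivalence relation on $\{0,\dots,n\}$. If it has one class, then $|\gamma_k|\le\sigma$ and we are done. Suppose it has several.

Choose a representative of each class, using $0$ for its own class. Let $\gamma'_k$ be the value of $\gamma$ at the representative of $k$. Define a Hermitian form $R'$ with zero diagonal by
$$R'(f_k,h)=\frac{i\gamma'_k}{\lambda_k},\qquad R'(f_k,f_l)=\frac{i(\gamma'_k-\gamma'_l)}{1-\lambda_k\bar\lambda_l}\qquad(k,l\ge1,\ k\ne l).$$
It is stationary by (14), and it vanishes on pairs in the same class.

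Write $\tilde\Sigma=\Sigma_d+\Sigma_o$, where $\Sigma_d$ keeps the entries within classes. Then $\Sigma_d\asymp I$. Let $u$ be the largest $u_{kl}$ over pairs in different classes. We claim that
$$\|\Sigma_o-\Sigma'\|\lesssim\sigma u,\qquad\|\Sigma'\|\gtrsim M\sigma u. \tag{16}$$

Take $k,l\ge1$ in different classes. By (14) and (15), the $(k,l)$ entry of $\Sigma_o-\Sigma'$ is
$$O\Big(\frac{\sigma(r_k+r_l)}{|1-\lambda_k\bar\lambda_l|}\Big).$$
Both $r_k$ and $r_l$ are at most $\min(1/N,|1-\lambda_k\bar\lambda_l|)$, so this is $O(\sigma u_{kl})$. Similarly, an entry $(k,0)$ between different classes is $O(\sigma N^{-1/2})$. This proves the first bound.

For the second, take a pair attaining $u$ and replace each line in it by its companion. This preserves the classes and changes $u_{kl}$ by a bounded factor. For the new pair, $|\Sigma'_{kl}|\ge M\sigma u_{kl}$. This proves (16).

Now $\operatorname{tr}(\Sigma_d^{-1}\Sigma')=0$. Equation (6) and the resolvent identity give
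$$-\operatorname{tr}(\hat\Sigma^{-1}\Sigma')=\operatorname{tr}(\tilde\Sigma^{-1}\Sigma_o\Sigma_d^{-1}\Sigma')\ge c\|\Sigma'\|^2-C\sigma u\|\Sigma'\| .$$
By Lemma 5.4 the left side is $O(u\|\Sigma'\|)$. Hence $\|\Sigma'\|\lesssim\sigma u$, which contradicts (16) for large $M$. ∎

## VI. The poles of the estimate

The following lemma is proved in the Appendix.

**Lemma 6.1.** *In case (b) there is a nonrandom set $\Xi_0$ of at most $21s$ points such that, with probability at least $1-2m/N$, the set (7) is admissible and contained in $\Xi_0$.*

*Proof of Theorem 4.1.* A union bound over the admissible subsets of $\Xi_0$ reduces case (b) to case (a). Part 3 is in Lemma 5.3.

Write the minimizer in (5) as $\phi=h+\sum_{k\ge1}b_kf_k$. The normal equations, Lemma 5.3 and Proposition 5.1 give $\sqrt{D_k}\,|b_k|\lesssim N^{-1/2}$ and $\tilde R(\phi)\asymp1$. Thus $|b_k|\lesssim r_k$, and
$$\phi=h(\psi+q),\qquad\psi=1+\sum_{k>s}\frac{b_k}{z-p_k},\qquad q=\sum_{j\le s}\frac{b_j}{z-\zeta_j}.$$
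For $|z|\ge1-1/(2N)$ we have $|\psi|\lesssim1$ and $|\psi'|\lesssim N$.

We claim that $|\psi|\ge\delta$ on $\mathbb T$ for some constant $\delta>0$. Suppose that $|\psi(z_0)|<\delta\le1/2$ and $\varepsilon\le\delta^2$. Then $z_0$ is within $O(1/N)$ of some $p_k$ with $k>s$. On the arc of length $\delta/N$ centered at $z_0$, we have $|\psi|\lesssim\delta$. At least half of this arc is at distance $\gtrsim\delta/N$ from all lines, and there $|q|\lesssim\varepsilon/\delta\le\delta$. Therefore
$$N\gtrsim\tilde R(f_k)=\int\frac{\tilde R(\phi)}{|z-p_k|^2|\psi+q|^2}\gtrsim\frac N\delta .$$
This fails for small $\delta$, which proves the claim.

Hence $|\psi|\ge\delta/2$ on an annulus $\mathcal A=\{\,||z|-1|\le c/N\}$. Choose a constant $K$ so that $|q|\le\delta/4$ outside the open discs $B_j$ of center $\zeta_j$ and radius $Kr_j$. For small $\varepsilon$, the discs of twice these radii are disjoint and lie in $\mathcal A$.

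By Rouché's theorem, $(z-\zeta_j)(\psi+q)$ has exactly one zero $\hat z_j$ in $B_j$. Outside these discs, $\psi+q$ has no zero in $\mathcal A$. This proves part 1.

The function
$$\chi=(\psi+q)\prod_j\frac{z-\zeta_j}{z-\hat z_j}$$
is analytic and zero-free on $\mathcal A$. Outside the doubled discs, $|\chi|\asymp1$. The maximum principle for $\chi$ and $1/\chi$ gives the same inside them. Finally, $\phi=\chi\prod_j(z-\hat z_j)/(z-p_j)$, and $|z-p_j|\asymp|z-\hat z_j|+1/N$ on $\mathbb T$. This proves (8). ∎

## VII. Efficient estimation by retuning the bank

*Proof of Theorem 4.2.* Let $V_j=T_{1/(z-\zeta_j)}$ and $\mathcal U=\{T_{q_c}X+e:c\in\mathbb C^s,\ e\in\mathcal E\}$. By (4), each $u\in\mathcal U$ determines its coefficient vector $c$, and $|c_j|\le r_j|u|$. Put $Ju=T_{q_c}W$.

The entries of $V_j$ have modulus at most one, and $\mathcal U$ has bounded dimension. By (2) and second moments, with probability at least $1-\alpha/2$,
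$$|V_jW|+|V_j^*W|+|\langle V_jW,W\rangle|\lesssim N,\qquad|P_{\mathcal U}W|\lesssim1,$$
where $P_{\mathcal U}$ is the orthogonal projection. We intersect this event with that of Theorem 4.1 for $\alpha/2$. Since $Nr_j\le\varepsilon$,
$$|Ju|+|\langle Ju,W\rangle|\lesssim\varepsilon|u|. \tag{17}$$

Let $\hat h=\prod_j(z-\zeta_j)/(z-\hat z_j)$ and $M=T_{\hat h}$. Then $M^{-1}=\prod_j(I+(\zeta_j-\hat z_j)V_j)$. Telescoping gives $M-I=\sum_jE_jV_j$, where $E_j$ commutes with $V_j$ and $\|E_j\|\lesssim\varepsilon/N$. Therefore
$$\|M^*M-I\|+|(M^*M-I)W|\lesssim\varepsilon. \tag{18}$$

The competing filters are $g=\hat h(1-q_c)$. By Lemma 2.1, the new space of transients is $M\mathcal E$. The retuned step thus minimizes $|M(W-u-Ju)|^2$ over $u\in\mathcal U$. The minimizer is unique by (17). By (17) and (18), its normal equations imply
$$|\langle W-u,u'\rangle|\lesssim\varepsilon(1+|u|)\,|u'|\qquad(u'\in\mathcal U).$$
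Hence $|u-P_{\mathcal U}W|\lesssim\varepsilon$.

Write the coefficients of $P_{\mathcal U}W$ as $i\zeta_jv_j$. By Lemma 2.2, $v$ minimizes
$$\Big|\Pi\Big(w-\sum v_jd_j\Big)\Big|^2+\Big|\Pi\Big(w-\sum\bar v_jd_j\Big)\Big|^2 .$$
This function is strictly convex and invariant under conjugation. Its minimizer is therefore real, and it is the vector $v$ of the statement. We obtain $c_j=i\zeta_jv_j+O(\varepsilon r_j)$, with $|v_j|\lesssim r_j$.

Within $O(r_j)$ of $\zeta_j$, the other terms of $q_c$ are $O(\varepsilon)$. By Rouché's theorem, $g$ has exactly one zero there, namely
$$\zeta_j+c_j(1+O(\varepsilon))=\zeta_j\big(1+iv_j+O(\varepsilon r_j)\big).$$
Taking arguments proves the bound. In unit white noise, $(2\operatorname{Re}\langle w,\Pi d_k\rangle)_k$ is Gaussian with covariance $F$. ∎

## VIII. A lower bound for all estimators

*Proof of Theorem 4.3.* Here the implied constants depend only on $s$. Let $v$ be $\theta/r_j$ times the $j$th column of $F^{-1}$. Then $v^\top Fv=\theta^2$, $v_j=\theta r_j$ and $|v_k|\le\theta r_k$. Consider
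$$q(z)=1-\sum_k\frac{iv_k}2\,\frac{z+\zeta_k}{z-\zeta_k},\qquad q(e^{i\omega})=1-\sum_k\frac{v_k}2\cot\frac{\omega-\omega_k}2 .$$
For $|\omega-\omega_k|\le2|v_k|$, the terms of the sum with index other than $k$ are $O(\theta\varepsilon)$. If $v_k\ne0$, then $q$ changes sign between $\omega_k+v_k/2$ and $\omega_k+2v_k$. Let $\omega'_k$ be a zero there. If $v_k=0$, put $\omega'_k=\omega_k$.

Counting degrees gives $q=q(\infty)g$, where $g=\prod_k(z-\zeta'_k)/(z-\zeta_k)$ and $|q(\infty)|\ge1$. By Lemma 2.2, $\Pi T_qx=-\sum v_k\Pi d_k$, which has norm $\theta/\sqrt2$. Lemma 2.1 then provides $x'\in\operatorname{span}\{e_{\zeta'_k}\}$ with $|x-x'|\lesssim\theta$. The relative entropy is at most $L|x-x'|^2$.

It remains to compare the radii. Use primes for the objects attached to $x'$. The relation $q_c=g\,q'_{c'}$ is a linear bijection between $c$ and $c'$. Lemma 2.1 gives $\mathcal F'(c')\asymp|\Pi T_{q_c}X'|^2$. Also,
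$$|T_{q_c}(X-X')|\lesssim\theta N\sum_k|c_k|\lesssim\theta\varepsilon\sqrt{\mathcal F(c)}.$$
Thus $\mathcal F'(c')\asymp\mathcal F(c)$. In particular, no amplitude of $x'$ vanishes. Taking residues,
$$c'_k=\Big(c_k+\sum_{l\ne k}c_l\frac{\zeta'_k-\zeta_k}{\zeta'_k-\zeta_l}\Big)\prod_{l\ne k}\frac{\zeta'_k-\zeta_l}{\zeta'_k-\zeta'_l}=c_k+O\big(\theta\varepsilon r_k\sqrt{\mathcal F(c)}\big).$$
By (4), $r'_k\asymp r_k$. ∎

## IX. Conclusion

For a fixed number of complex lines in Gaussian noise, the index $\varepsilon$ decides whether the lines can be resolved. With a constant prior and the covariance estimate and tuning of Section III, RER resolves them as soon as $\varepsilon$ is small. Tuning from the data needs one further logarithmic condition. The covariance approximation step, introduced to ensure feasibility, is central to the proof: it yields a stationary covariance in which each line has width at most of the order of its Cramér–Rao radius. A growing number of lines, and pointwise bounds for nonconstant priors, are not covered.

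## Appendix

*Proof of Lemma 5.1.* For each integer $d\ge1$, the sequence $v$ satisfies the recurrence of step $d$ with characteristic polynomial $\prod_j(z-\zeta_j^d)$. Hence, with either sign,
$$|v_t|\le2^s\max_{1\le k\le s}|v_{t\pm kd}| .$$
Let $D=\lfloor N/(4s)\rfloor$. For $t\le N/4$, take the plus sign, square, and average over $d\le D$; this device is used in [20]. The minus sign with $d=D$ extends the resulting bound to $t\le N$ in at most $8s$ steps. This proves the first inequality, with a constant depending only on $s$.

Put $\eta=\kappa/N$. The Takenaka–Malmquist orthonormal basis of $\mathcal K$ consists of $1$ and
$$\frac{\sqrt{1-|p_k|^2}}{z-p_k}\prod_{l<k}\frac{1-\bar p_lz}{z-p_l}.$$
Their logarithmic derivatives have modulus at most $2n/\eta$ on $\mathbb T$. By Parseval and Cauchy–Schwarz, every $f\in\mathcal K$ satisfies
$$\sum_t(1+\eta^2t^2)|f[t]|^2\le C_s\|f\|^2,\qquad\|T_f\|^2\le\Big(\sum_t|f[t]|\Big)^2\le C_s\|f\|^2/\eta, \tag{19}$$
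with $C_s$ independent of $\kappa$.

Each $e\in\mathcal P$ is the truncated impulse response of some $f\in\mathcal K$. For large $\kappa$, (19) gives $\|f\|\le2|e|$, and hence
$$|\langle v,e\rangle|\le\max_t|v_t|\sum_t|f[t]|\le C'_s\kappa^{-1/2}|v||e| .$$
This proves the distance bound.

With $\kappa$ fixed, $|p_k-p_l|\gtrsim1/N$ for $k\ne l$, so $|p_k-p_l|\gtrsim|1-\bar p_lp_k|$. The function
$$\frac{1-|p_k|^2}{1-\bar p_kz}\prod_{l\ne k}\frac{z-p_l}{1-\bar p_lz}$$
is analytic in the disc and has norm $O(N^{-1/2})$. It has modulus $\gtrsim1$ at $p_k$ and vanishes at the other poles. Integrating its product with $f$ around $\mathbb T$ bounds the residue at $p_k$. The last claim follows from $\|f\|\le2|e|$. ∎

*Proof of Lemma 5.2.* Let $Q$ project onto $\mathcal E+\mathcal P$. We first show that, with probability at least $1-\alpha$, all $f\in\mathcal K$ satisfy
$$|(I-Q)T_fW|^2\asymp|T_fW|^2\asymp N\|f\|^2,\qquad|QW|\lesssim1, \tag{20}$$
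and all $f\in\mathcal K_0$ satisfy
$$\Big|\sum_{t=1}^Nf[t]W_{N-t}\Big|\lesssim\|f\|,\qquad|\langle T_fW,W\rangle|\lesssim\sqrt N\|f\|. \tag{21}$$

Each scalar channel $u$ of $W$ has covariance matrix between $I/L$ and $LI$. Thus $\operatorname{Var}(u^*Mu)\le L^2\|M\|_{\rm HS}^2$ for every matrix $M$. Also $\|T_f\|^2_{\rm HS}\le N\|f\|^2$. For $f\in\mathcal K_0$, Lemma 5.1 gives $|f[t]|\lesssim N^{-1/2}\|f\|$, so (2) yields $|\mathbb E\langle T_fW,W\rangle|\lesssim\sqrt N\|f\|$. All the upper bounds now follow from Markov's inequality on orthonormal bases.

For the lower bound, let $H$ be the matrix of the form $N^{-1}|(I-Q)T_fu|^2$ in an orthonormal basis of $\mathcal K$. By (19),
$$\|(I-Q)T_f\|_{\rm HS}^2\ge N\|f\|^2-\sum_tt|f[t]|^2-(n+s)\|T_f\|^2\ge N(1-C'_s/\kappa)\|f\|^2,$$
and the entries of $H$ have variance at most $C'_sL^2/\kappa$. Choose $\kappa=\kappa(s,L)$ so that $H\ge I/(2L)$ with probability at least $1/2$. Then $\mathbb E\det H\gtrsim1$.

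The Carbery–Wright inequality [21] states that a nonzero real polynomial $P$ of degree at most $d$ in a Gaussian vector satisfies
$$\Pr(|P|\le\delta\,\mathbb E|P|)\le Cd\,\delta^{1/d},$$
with $C$ universal. Apply it to $\det H$, of degree $2n+2$. Together with the upper bound on $H$, it gives $H\gtrsim I$ with the required probability. This proves (20) and (21).

By (3), $2N\hat R(f)=\operatorname{dist}(X_f+T_fW,\mathcal P)^2$. So (20) gives the upper bound in (9), as well as $\hat R(f)\gtrsim\|f\|^2$. By Lemma 5.1,
$$|X_f|/2\le\sqrt{2N\hat R(f)}+|T_fW|\lesssim\sqrt{N\hat R(f)} .$$
This completes (9).

Let $f\in\mathcal K_0$, and let $Z$ be the projection of $T_fY$ onto $\mathcal P^\perp$. Since $T_hX\in\mathcal P$,
$$2N\hat R(f,h)=\langle Z-T_fW,QW\rangle+\langle T_fW,W\rangle+\langle Z,T_{h-1}W\rangle .$$
Each term is $O\big(\sqrt{N\hat R(f)}\big)$. This is the first part of (10).

For the second, put
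$$U_t=\sum_jf(\zeta_j)A_j\zeta_j^t+\sum_{k=1}^tf[k]W_{t-k},\qquad0\le t\le N .$$
Then $2N\hat R(f)$ and $2N\hat R(zf)$ are the minima of $\sum_t|U_t-\sum_kc_kp_k^t|^2$ over the windows $[0,N-1]$ and $[1,N]$, respectively. Lemma 5.1, (9), (20) and (21) give
$$|U_0|^2+|U_N|^2\lesssim\hat R(f),\qquad\sum_t|U_t|^2\lesssim N\hat R(f).$$
By Lemma 5.1, both minimizers have $|c_k|^2\lesssim\hat R(f)$. Using each in the other problem shows that the two minima differ by $O(\hat R(f))$. ∎

*Proof of Lemma 6.1.* Each of the $2mN$ scalar discrete Fourier coefficients of $W$ has variance at most $LN$. With probability at least $1-2m/N$, all have squared modulus at most $2LN\log N$. Embedding in a circular convolution then gives
$$\sum_{t=0}^{N-\ell}\Big|\sum_k\beta_kW_{t+k}\Big|^2\le4mLN\log N\,\|\beta\|^2 .$$
Hence $0.9\|\beta\|_X\le\|\beta\|_Y\le1.1\|\beta\|_X$.

Form $h$ from the grid points nearest to the lines. Since $|h'(\zeta_j)|\lesssim N$, equations (4) and (11) give $|\beta(\zeta_j)|\lesssim Nr_j|X_\beta|$, with $X_\beta$ defined as in (3). By Lemma 5.1, $|X_\beta|\lesssim\sqrt{N\log N}\,\|\beta\|_X$. Thus $|\beta(\zeta_j)|\le0.3\sqrt\ell\,\|\beta\|_X$ for small $\varepsilon_0$. For the nearest grid point $\xi$,
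$$|\beta(\xi)-\beta(\zeta_j)|\le\frac\pi{4N}\,\frac{\ell^{3/2}}{\sqrt3}\,\|\beta\|\le0.23\sqrt\ell\,\|\beta\| .$$
Therefore $\xi\in\Xi$.

Among polynomials of degree below $\ell$, consider those vanishing at all lines. For them $\|\beta\|_X=\|\beta\|$. Let $g_1,\dots,g_s$ be an orthonormal basis of their orthogonal complement. Every $\xi\in\Xi$ satisfies $\ell-\sum_i|g_i(\xi)|^2\le0.77^2\ell$. It therefore lies in
$$\Xi_0=\Big\{\xi:\ \xi^{4N}=1,\ \sum_i|g_i(\xi)|^2\ge0.4\ell\Big\}.$$
By Parseval, $|\Xi_0|\le4Ns/(0.4\ell)\le21s$. ∎

*Proof of Corollary 4.1.* Here constants may also depend on the $u_j$ and $b_j$. Put $\delta=N\Delta$, $B_j=(b_j,\bar b_j)$ and $M_l=\sum_jc_ju_j^lB_j$. By Vandermonde's formula, $|c|\asymp\max_{l<s}|M_l|$. Expand the exponentials through degree $s-1$. The remainder is $O(\delta^s|c|)$ at each $t$, so
$$\frac1N\sum_t\Big|\sum_jc_jB_je^{i\Delta u_j(t-(N-1)/2)}\Big|^2\asymp\sum_{l<s}\delta^{2l}|M_l|^2 .$$
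The minimum over $|c|=1$ is of order $\delta^{2\rho-2}$. Since $|h'(\zeta_j)|\asymp N\delta^{s-1}$, equations (4) and (11) give
$$\max_jr_j\asymp N^{-3/2}\delta^{-(s+\rho-2)} .$$
This yields the stated order of $\varepsilon$. When $\Delta\ge\Delta_*$, it also gives $N\max_jr_j\lesssim N\Delta_*$, so condition (b) holds for large $N$.

Counting dimensions gives $\rho\ge\lceil s/(2m)\rceil$. Equality holds when $(\operatorname{Re}b_j,\operatorname{Im}b_j)$ runs cyclically through the coordinate vectors of $\mathbb R^{2m}$. It therefore holds outside a proper algebraic set. For real scalar $b_j$, Vandermonde's formula gives $\rho=s$. ∎
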